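# Depth-Trimmed Wavelet Regression: Optimal Breakdown Value and Adaptation to Added Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract** We study random design median regression on $[0,1]^d$ when outliers are added to the sample. The design density lies in a given class of $\gamma$-Hölder densities bounded away from zero. The regression function is Hölder of unknown order $s$, up to a fixed bound, and the conditional error densities are bounded, uniformly tight and bounded below near zero. We construct an estimator from regression depth regions in multiwavelet spaces. Its replacement breakdown value is $[(n+1)/2]/n$ at every sample. Its asymptotic breakdown value under added outliers has an explicit formula, equal to $1/2$ for a known design, and no estimator consistent throughout the model has a larger one. For a small unknown outlier fraction $\varepsilon$ and $s\le\gamma$, its sup-norm error is of order at most $(\log n/n)^{s/(2s+d)}+\varepsilon^{s/(s+d)}$. For Laplace or normal errors and a design class containing a Hölder ball around the uniform density, this rate is minimax, and it can be attained simultaneously over an interval of values of $s$ if and only if the interval does not extend beyond $\gamma$. On clean data, a variant of the estimator has the same normal limit as the undersmoothed ordinary wavelet estimator.

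**Keywords** Nonparametric regression, Wavelet, Regression depth, Breakdown value, Adaptation

**MR(2020) Subject Classification** 62G08, 62G20, 62G35

## 1 Introduction

Consider the regression model

$$Y_i=r(X_i)+\xi_i,\quad i=1,\dots,n, \tag{1}$$

where the pairs $(X_i,Y_i)$ are independent copies of $(X,Y)$, $X$ has density $f$ on $\Omega=[0,1]^d$, and $r(x)$ is the conditional median of $Y$. For symmetric errors, $r$ is also the depth-weighted regression function of Lin [1], and it is the conditional mean when that exists.

Lin [1] inserted projection depth weights into the wavelet estimator of Antoniadis, Grégoire and McKeague [2]. Theorem 1 of [1] states that the resulting estimator has replacement breakdown value $[n/2]/n$ at samples in general position, and the simulations there show a small loss of efficiency. That theorem overlooks outliers concentrated near the estimation point, and it fails for the Haar kernel (see the remark in Section 3). Two questions therefore remain. How many outliers can a consistent nonparametric estimator withstand? How accurate can it be when neither their number nor the smoothness of $r$ is known?

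Giloni and Simonoff [3] computed breakdown values of local $L_1$ fits, conditionally on the design. Brown, Cai and Zhou [4] gave a wavelet estimator that adapts to smoothness under heavy-tailed errors. Error bounds under contamination have been studied for a known smoothness class. Gao [5] used regression depth with series expansions, and Du et al. [6] treated randomly contaminated responses on a grid. For adversarial responses, Zhao and Wan [7] found the $L_2$ and sup-norm rates for Lipschitz functions up to logarithms, and Moradi, Akbarinodehi and Maddah-Ali [8] analysed smoothing splines. Li and Neykov [9] treated general known function classes with a known contamination level. The closest work on the second question is by Liu and Gao [10]. They proved that, in pointwise density estimation under arbitrary contamination, adaptation to both smoothness and contamination level is impossible.

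We show that regression behaves differently when $f$ is known to belong to a class $\mathcal F$ of smooth densities. Added outliers raise the local number of design points, so they can escape notice only by imitating another member of $\mathcal F$. This determines both the best breakdown value and the range in which adaptation is possible. To our knowledge, neither characterization has been given before.

The paper is organized as follows. Section 2 states the model conditions and defines the estimator. Section 3 gives its finite-sample and asymptotic breakdown values and shows that they are optimal among equivariant and consistent estimators, respectively. Section 4 gives error bounds for small contamination fractions, lower bounds for Laplace and normal errors, and a version with the ordinary normal limit. Section 5 contains two examples, and Section 6 the proofs.

## 2 Depth-Trimmed Wavelet Estimation

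Fix an integer $\ell\ge1$, and let $\Pi$ be the space of polynomials on $\mathbf R^d$ of degree less than $\ell$. For $0<s\le\ell$, let $\Sigma(s,L)$ consist of the functions $g$ on $\Omega$ such that $|g|\le L$ and, for each $t\in\Omega$, some $\pi_t\in\Pi$ satisfies

$$|g(x)-\pi_t(x)|\le L|x-t|^s,\quad x\in\Omega .$$

Here $|\cdot|$ is the maximum norm. Note that $\pi_t(t)=g(t)$ and $|\pi_t|\le2L$ on $\Omega$. Equivalence of norms on $\Pi$ then gives

$$|g(x)-g(t)|\le C(d,\ell)L|x-t|^{\min(s,1)}. \tag{2}$$

Throughout, $\mathcal F\subset\Sigma(\gamma,M)$ is a given nonempty class of densities bounded below by $b>0$, where $0<\gamma\le\ell$. Let $\mathcal P(s,L,\kappa)$ be the set of laws of $(X,Y)$ satisfying the following conditions.

(i) $f\in\mathcal F$ and $r\in\Sigma(s,L)$.

(ii) Given $X=x$, the error $\xi=Y-r(X)$ has a density $p(\cdot|x)$ with median zero, which is at most $1/\kappa$ on $\mathbf R$ and at least $\kappa$ on $[-\kappa,\kappa]$. Also $\sup_xP(|\xi|>y\mid X=x)\to0$ as $y\to\infty$.

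No moments are required. Let $\mathcal P$ be the union of these sets over $s\in(0,\ell]$ and $L,\kappa>0$. The estimator uses $\mathcal F,\gamma,M,\ell$. It does not use $s,L,\kappa$ or the number of outliers.

At level $j\ge0$, partition $\Omega$ into the usual nested dyadic cubes of side $2^{-j}$, and let $Q_j(t)$ be the cube containing $t$. Write $|Q|$ for volume and $\langle g\rangle_Q$ for the average of $g$ over $Q$. For $n\ge3$ put

$$\lambda=\frac{\log n}{n},\qquad \delta_j=(2^{jd}\lambda)^{1/2},\qquad N(Q)=\frac{\#\{i:X_i\in Q\}}{n|Q|}.$$

Let $J$ be the largest $j$ with $\delta_j\le1$, and $J_0\le J$ the largest $j$ with $\delta_j\le2^{-j\gamma}$. From now on a *cube* is a dyadic cube of level at most $J$. We write $[a\pm w]$ for $[a-w,a+w]$, and $\operatorname{clip}(y,I)$ for the point of a closed interval $I$ nearest to $y$. Sample medians follow the midpoint convention, and $\mu$ is the median of all $n$ responses. Finally, $A=A(d,\ell,M)\ge1$ is the constant of Lemma 1 in Section 6.

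*Step 1: the design density.* Let $E_j(t,x)$ be the kernel of the orthogonal projection onto the functions that agree with a member of $\Pi$ on each cube of level $j$. These are multiwavelet spaces of the type introduced by Alpert [11], and $\ell=1$ gives the Haar kernel. Put $\tilde f_j(t)=n^{-1}\sum_iE_j(t,X_i)$. Starting from $\tilde f_{J_0}(t)$, clip successively to

$$[\tilde f_j(t)\pm3A2^{-j\gamma}],\qquad j=J_0,J_0-1,\dots,0,$$

and call the result $\hat f(t)$. This is a variant of the reverse Lepski rule in [10].

*Step 2: the excess of design points.* With $e_0=6A2^{-J_0\gamma}$, define

$$u(Q)=\big(N(Q)-\langle\hat f\rangle_Q-e_0\big)_+ . \tag{3}$$

*Step 3: depth trimming.* The regression depth (Rousseeuw and Hubert [12]) of $\pi\in\Pi$ in a cube $Q$, suitably normalized, is

$$D_Q(\pi)=\min_{v\in\Pi\setminus\{0\}}\frac{\#\{i:X_i\in Q,\ v(X_i)(Y_i-\pi(X_i))\ge0\}}{n|Q|}.$$

For $Q$ of level $j$, define the nonempty region

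$$\mathcal R(Q)=\Big\{\pi\in\Pi:\ D_Q(\pi)\ge\min\big(\max_{\Pi}D_Q,\ \tfrac12N(Q)-u(Q)-3A\delta_j\big)\Big\}. \tag{4}$$

Thus the region widens where there are too many design points. Let $I_j(t)$ be the closed convex hull of $\{\pi(t):\pi\in\mathcal R(Q_j(t))\}$. Starting from $\mu$, clip successively to $I_0(t),\dots,I_J(t)$, and call the result $\bar r(t)$. The comparison of intervals across scales comes from Lepski [13] and Goldenshluger and Nemirovski [14]. The new ingredient is their calibration by $u(Q)$.

*Step 4: protection against heavy contamination.* Put

$$\eta=n^{-1/4}+\inf_{g\in\mathcal F}\max_Q|Q|\,\big|N(Q)-\langle g\rangle_Q\big| .$$

Let $j_\eta$ be the largest $j$ with $2^{-jd}\ge\min(1,\sqrt\eta)$. Let $\mu(t)$ be the median of the responses with $X_i\in Q_{j_\eta}(t)$, or $\mu$ if there are none. The *depth-trimmed wavelet estimator* is

$$\hat r(t)=\operatorname{clip}\Big(\operatorname{clip}\big(\bar r(t),[\mu(t)\pm1]\big),\ [\mu\pm1/\eta]\Big). \tag{5}$$

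It is translation equivariant: adding a constant to all responses adds that constant to $\hat r$.

## 3 Robustness

The replacement breakdown value $RB$ of an estimator at a sample is the least fraction of points whose replacement can make the estimate unbounded (Donoho and Huber [15]). This notion allows the bound on the estimate to grow with $n$, so we also use an asymptotic notion in the spirit of Hampel [16].

An *$\varepsilon$-contaminated sample from $P$* consists of $n-k$ independent clean points with law $P$ and $k\le\varepsilon n$ added points of $\mathbf R^d\times\mathbf R$, in random order. The added points may depend on the clean ones. The number $k$ may be random, provided it is drawn before the clean points and independently of them. Huber's model [17], in which the data are independent with law $(1-\varepsilon)P+\varepsilon G$, has the same form with $k$ binomial.

For a sequence $T=(T_n)$ of estimators of $r(t)$, the *asymptotic breakdown value* $AB(T,P)$ is the supremum of those $\varepsilon$ for which $T_n$ is bounded in probability along every sequence of $\varepsilon$-contaminated samples from $P$. Define

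$$B(f,t)=1-\sup_{g\in\mathcal F}\ \min\left\{\inf_{x\in\Omega}\frac{g(x)}{f(x)},\ \frac{g(t)}{2f(t)}\right\}. \tag{6}$$

Taking $g=f$ shows that $B(f,t)\le1/2$, with equality when $\mathcal F=\{f\}$.

**Theorem 1** *Let $t\in\Omega$.*

(a) *At every sample with $n\ge3$, $RB(\hat r(t))=[(n+1)/2]/n$. No translation equivariant estimator has a larger value.*

(b) *At every $P\in\mathcal P$, $\hat r(t)$ is consistent on clean data and $AB(\hat r(t),P)=B(f,t)$.*

(c) *If $T$ is consistent for $r(t)$ at every law in $\mathcal P$, then $AB(T,P)\le B(f,t)$ for every $P\in\mathcal P$. If $P$ has symmetric conditional errors, consistency is needed only at laws with symmetric conditional errors.*

**Remark** (a) Theorem 1 of [1] does not hold as stated. Take the Haar kernel at resolution $m$, the weight function (5) of [1], and a nondyadic $t$. Suppose that the sample is in general position and that the cell of $t$ contains $n_t$ design points, with $1\le n_t<n/2-2$. Replace their responses by a common value $y$. Every line still contains fewer than half of the points, so the median absolute deviation is positive in each direction. By compactness, all projection depths, and hence all weights, are positive. The estimator of [1] then equals $y$. Its breakdown value is at most $n_t/n$, which is typically of order $2^{-m}$.

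(b) Part (a) of Theorem 1 is an elementary consequence of clipping, and the substance lies in parts (b) and (c). These concern added outliers because the asymptotic value under *replacement* is zero for every estimator consistent on $\mathcal P$. Indeed, adding $K\varphi(X_i)$ to the responses, for a smooth bump $\varphi$ with $\varphi(t)=1$ and small support, changes an arbitrarily small fraction of the data. The result is a clean sample whose regression function at $t$ is $r(t)+K$.

## 4 Asymptotic Properties

For $1<q\le\infty$ let $\|\cdot\|_q$ be the $L_q(\Omega)$ norm, where $\|\cdot\|_\infty$ is the supremum over all of $\Omega$. Put

$$\rho_s=\lambda^{s/(2s+d)},\qquad \theta(s)=\frac{s+d/q}{s+d},\qquad \varepsilon_n=\lambda^{(\gamma+d)/(2\gamma+d)},\qquad c_\gamma=\frac{2^{-\gamma}}{12}.$$

The exponent $\theta(s)$ is strictly increasing in $s$.

**Theorem 2** *Let $0<s\le\ell$, $L,\kappa>0$ and $1<q\le\infty$. There are positive constants $C,\varepsilon_0,n_0$, depending only on these numbers and on $d,\gamma,M,b$, with the following property. For $n\ge n_0$, $0\le\varepsilon\le\varepsilon_0$ and every $\varepsilon$-contaminated sample from any $P\in\mathcal P(s,L,\kappa)$, with probability at least $1-1/n$,*

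$$\|\hat r-r\|_q\le C\Big(\rho_s+\varepsilon^{\theta(s)}+\varepsilon^{\theta(\gamma)}\,\mathbf 1\{\varepsilon>c_\gamma\varepsilon_n\}\Big). \tag{7}$$

*If $s\le\gamma$, the last term can be omitted.*

In Huber's model, Bernstein's inequality gives $k/n\le2\varepsilon+2\lambda$ with probability at least $1-1/n$. Moreover $\lambda^{\theta(s)}\le\rho_s$ and $\lambda=o(\varepsilon_n)$. So (7) also holds in that model, with probability at least $1-2/n$, with $c_\gamma/3$ in place of $c_\gamma$ and adjusted constants.

We state the lower bounds in Huber's model, under the following condition.

(iii) For some $c_0>0$, $\mathcal F$ contains every density $g$ with $g-1\in\Sigma(\gamma,c_0)$.

Fix $L>0$. Let $P_{f,r}$ be the law in (1) when the error is independent of $X$ and has a known distribution, either standard Laplace or standard normal. Both satisfy (ii) with $\kappa=1/4$. For an estimator $T$ of the function $r$, let $R_q(T;s,\varepsilon)$ be the least $w$ such that

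$$\Pr(\|T-r\|_q>w)\le1/4$$

under $(1-\varepsilon)P_{f,r}+\varepsilon G$, for all $f\in\mathcal F$, all $r\in\Sigma(s,L)$ and all $G$.

**Theorem 3** *Assume* (iii)*, and let $0<s\le\ell$, $\gamma\le\sigma\le\ell$ and $1<q\le\infty$. There is $c>0$ such that the following hold for all large $n$, all $0\le\varepsilon\le1/2$ and all estimators $T$.*

(a) *For either error law, $R_q(T;s,\varepsilon)\ge c\varepsilon^{\theta(s)}$ and $R_\infty(T;s,\varepsilon)\ge c\rho_s$.*

(b) *For Laplace errors, if $R_q(T;\sigma,0)\le c\varepsilon^{\theta(\sigma)}$ or $R_\infty(T;\sigma,0)\le c\varepsilon^{\sigma/(\sigma+d)}$, then $R_q(T;s,\varepsilon)\ge c\varepsilon^{\theta(\sigma)}$.*

(c) *For normal errors and $\varepsilon\ge1/n$, part* (b) *holds with $c/\sqrt{\log n}$ in place of $c$ throughout.*

Part (a) follows from standard arguments (Stone [18]; Chen, Gao and Ren [19]) and is included for completeness. For $s=1$ and $q=2,\infty$, its contamination exponents are those of [7]. Parts (b) and (c) use the idea of [10] that a clean rough law can also be a contaminated smooth law. Here the design density of that law must in addition belong to $\mathcal F$, which is what makes $\gamma$ the threshold.

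**Corollary 1** *Assume* (iii)*.*

(a) *Let the errors be Laplace or normal, $0<s_0<s_1\le\ell$ and $1<q\le\infty$. There is one sequence of estimators such that, for each $s\in[s_0,s_1]$,*

$$R_q(T_n;s,\varepsilon)\le C_s(\rho_s+\varepsilon^{\theta(s)})$$

*uniformly over large $n$ and small $\varepsilon$, if and only if $s_1\le\gamma$.*

(b) *Let the errors be Laplace, and suppose that $R_\infty(T_n;\gamma,0)=O(\rho_\gamma)$. Then for each $s\in(0,\ell]$ there are $c,C>0$ such that, for all large $n$ and all $\varepsilon\le1/2$,*

$$R_\infty(T_n;s,\varepsilon)\ge c\Big(\rho_s+\varepsilon^{s/(s+d)}+\varepsilon^{\gamma/(\gamma+d)}\,\mathbf 1\{\varepsilon\ge C\varepsilon_n\}\Big).$$

**Remark** (a) The hypothesis of Corollary 1(b) holds for every estimator that adapts to $s\in(0,\ell]$ in sup-norm on clean data. In that setting all three terms of (7) are therefore necessary, and the location of the jump is determined up to a constant factor.

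(b) For $q<\infty$, Theorem 3 shows in the same way that both contamination terms of (7) are necessary. We do not claim that the logarithm in $\rho_s$ is necessary for finite $q$.

We finally turn to efficiency. Given any estimator $S_n$ of $r(t)$ and numbers $0<w_n\le1$, define

$$r_n^*(t)=\operatorname{clip}(S_n,[\hat r(t)\pm w_n]).$$

**Theorem 4** *The estimator $r_n^*(t)$ is always within $w_n$ of $\hat r(t)$ and has the same two breakdown values. On clean data from $P\in\mathcal P(s,L,\kappa)$, if $\rho_s=o(w_n)$ and $S_n-r(t)=o_P(w_n)$, then $\Pr(r_n^*(t)=S_n)\to1$.*

*In particular, let $d=1$, and let $m=m_n$ satisfy $2^m\lambda\to0$ and $n2^{-m(2s+1)}=O(1)$. Take $w_n=\min\{1,(2^m\lambda)^{1/2}\}$. If $\sqrt{n2^{-m}}(S_n-r(t))$ converges in law to $N(0,V)$, then so does $\sqrt{n2^{-m}}(r_n^*(t)-r(t))$.*

Suppose that the errors also have conditional mean zero and that the conditions of [2] hold. The ordinary wavelet estimator, evaluated at $[2^mt]/2^m$, then has such a limit with $V=\operatorname{Var}(Y|X=t)\sum_{k\in\mathbf Z}\phi^2(k)/f(t)$, where $\phi$ is its scaling function. With this choice of $S_n$, the optimal breakdown values cost no asymptotic efficiency relative to that estimator.

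## 5 Examples

Let $d=1$, $\gamma=1$ and $\ell=2$. Let $\mathcal F$ consist of the densities $g\ge1/2$ with Lipschitz constant at most $\Lambda$, where $\Lambda\ge4/3$.

First take $f\equiv1$ and $t=1/2$. A member of $\mathcal F$ with $g\ge1-\varepsilon$ and $g(t)\ge2(1-\varepsilon)$ must dominate

$$g_\varepsilon(x)=1-\varepsilon+(1-\varepsilon-\Lambda|x-1/2|)_+ .$$

The integral of $g_\varepsilon$ decreases strictly in $\varepsilon$. At the smaller root of $\Lambda\varepsilon=(1-\varepsilon)^2$, the triangle fits inside $[0,1]$, the integral is one, and $g_\varepsilon\in\mathcal F$. This root is therefore $B(f,t)$.

Table 1. Optimal asymptotic breakdown values

| $\Lambda$ | $4/3$ | $9/4$ | $16/5$ | $81/10$ |
|---|---|---|---|---|
| $B(f,1/2)$ | $1/3$ | $1/4$ | $1/5$ | $1/10$ |

Next take $s=2$, sup-norm loss and Laplace errors. The estimator $\hat r$ keeps the clean rate $(\log n/n)^{2/5}$ with up to a small multiple of $n^{1/3}(\log n)^{2/3}$ added outliers. At a large multiple of that number, every estimator that is rate-optimal for clean Lipschitz regression has worst-case error at least of order $(\log n/n)^{1/3}$. A constant factor in the number of outliers thus changes the best adaptive error by a power of $n$. For a design class with $\gamma=2$ there is no jump, and (7) gives $(\log n/n)^{2/5}+\varepsilon^{2/3}$.

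## 6 Proofs

For the upper bounds we condition on $k$ and put $\alpha=1-k/n$. Let $\nu(Q)$ be the number of added points with design point in $Q$, divided by $n|Q|$. Write $\nu_j(t)=\nu(Q_j(t))$ and $\nu^*(t)=\max_{j\le J}\nu_j(t)$, so that $\nu_j\le\varepsilon2^{jd}$. The letter $C$ denotes constants depending only on the fixed parameters. We repeatedly use the fact that clipping to an interval does not increase the distance to any point of that interval.

**Lemma 1** *There is $A=A(d,\ell,M)\ge1$ such that, for every $P\in\mathcal P$, the following hold on an event $\mathcal E$ that is determined by the clean points and has probability at least $1-1/n$. For every cube $Q$ of level $j$ and all $\pi,v\in\Pi$, the set $Z=\{(x,y):x\in Q,\ v(x)(y-\pi(x))\ge0\}$ satisfies*

$$\left|\frac{\#\{\text{clean points in }Z\}}{n|Q|}-\frac{\alpha P(Z)}{|Q|}\right|\le A\delta_j . \tag{8}$$

*Moreover,*

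$$|N(Q)-\nu(Q)-\alpha\langle f\rangle_Q|\le A\delta_j, \tag{9}$$

$$|\tilde f_j(t)-\alpha f(t)|\le A\big(2^{-j\gamma}+\delta_j+\nu(Q)\big),\quad t\in Q. \tag{10}$$

*Proof* There are at most $2n$ cubes. Each satisfies $n|Q|\ge\log n$ and $n|Q|\delta_j=(n|Q|\log n)^{1/2}$.

Let $(\phi_a)$ be a basis of $\Pi$, orthonormal for the uniform probability on $Q$ and obtained by rescaling a fixed basis. For $t\in Q$,

$$E_j(t,x)=|Q|^{-1}\sum_a\phi_a(t)\phi_a(x)\mathbf 1_Q(x),\qquad |E_j(t,x)|\le C|Q|^{-1}\mathbf 1_Q(x).$$

The variables $\mathbf 1_Q(X)$ and $\phi_a(X)\mathbf 1_Q(X)$ are bounded by $C$ and have variance at most $C|Q|$. By Bernstein's inequality, their centred sums over the clean points are at most $C(n|Q|\log n)^{1/2}$ in absolute value. For $C$ large, this holds for all $Q$ and $a$ outside an event of probability $1/(2n)$.

This bounds the stochastic part of (10). The added points contribute at most $C\nu(Q)$. Since $E_j$ reproduces $\Pi$, the bias is at most $CM2^{-j\gamma}$. Hence (10) holds.

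Given that $n_Q$ clean points fall in $Q$, they are independent with law $P(\cdot\mid X\in Q)$. The functions $v(x)y-v(x)\pi(x)$ lie in a vector space of some finite dimension $V_0=V_0(d,\ell)$, so their nonnegativity sets have VC dimension at most $V_0$. By the Vapnik–Chervonenkis inequality [20, Chapters 12–13], the largest deviation of the empirical frequencies of these sets from their probabilities exceeds $z$ with probability at most $8(n_Q+1)^{V_0}e^{-n_Qz^2/32}$. So, outside another event of probability $1/(2n)$, all clean counts are within $C(n_Q\log n)^{1/2}$ of $n_QP(Z\mid X\in Q)$. The Bernstein bound gives $|n_Q-\alpha nP(X\in Q)|\le Cn|Q|\delta_j$, and in particular $n_Q\le Cn|Q|$. This proves (8), and (9) is its case $v=0$. □

By the definition of $\eta$, we can fix a data-dependent $g_\eta\in\mathcal F$ with $|Q|\,|N(Q)-\langle g_\eta\rangle_Q|\le\eta$ for all cubes $Q$.

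**Lemma 2** *Suppose that $\mathcal E$ holds and $\eta\le1$. Put $\omega=C\eta^{\min(\gamma,1)/(2d)}$ for a suitable constant $C$. Then $g_\eta\ge\alpha f-\omega$ on $\Omega$. Suppose further that $w,p_0>0$ satisfy*

$$P(Y\le r(t)+w\mid X=x)\ge p_0,\qquad P(Y\ge r(t)-w\mid X=x)\ge p_0 \tag{11}$$

*for all $x\in Q_{j_\eta}(t)$, and that $2\alpha p_0f(t)>g_\eta(t)+3\omega$. Then $|\mu(t)-r(t)|\le w$.*

*Proof* The cube $Q=Q_{j_\eta}(t)$ has $\sqrt\eta\le|Q|<2^d\sqrt\eta$. Since $\lambda\le n^{-1/2}\le\eta^2$, we have $\delta_{j_\eta}\le\sqrt\eta$, and in particular $j_\eta\le J$. Also $|N(Q)-\langle g_\eta\rangle_Q|\le\sqrt\eta$. By (2) and (9), for a suitable $C$,

$$|N(Q)-g_\eta(t)|\le\omega/2,\qquad N(Q)\ge\alpha f(t)-\omega/2 .$$

As $t$ is arbitrary, the first assertion follows.

Apply (8) with $\pi\equiv r(t)+w$ and $v\equiv-1$. The number of responses in $Q$ that are at most $r(t)+w$, divided by $n|Q|$, is at least

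$$\alpha p_0f(t)-\omega>(g_\eta(t)+\omega)/2\ge N(Q)/2 .$$

Thus $\mu(t)\le r(t)+w$. The lower bound is proved in the same way. □

**Proof of Theorem 1** (a) By (5), $|\hat r(t)-\mu|\le n^{1/4}$ at every sample. So $\hat r(t)$ has the breakdown value of the median, which is $[(n+1)/2]/n$. For maximality we use the usual argument (Lopuhaä and Rousseeuw [21]). Let $k=[(n+1)/2]\ge n-k$. Adding $y$ to the first $k$ responses, or subtracting $y$ from the other $n-k$, gives two samples whose equivariant estimates differ by $y$. These cannot both stay bounded as $y\to\infty$.

(b) Consistency follows from Theorem 2 with $\varepsilon=0$, whose proof does not use Theorem 1. In view of (c), it remains to show $AB\ge B(f,t)$.

Let $P\in\mathcal P(s,L,\kappa)$ and $\varepsilon<\varepsilon'<B(f,t)$. Choose $p_0<1$ with $(1-\varepsilon)p_0>1-\varepsilon'$, and note that $1-\varepsilon'>1/2$. By (ii) and the boundedness of $r$, some $w$ satisfies (11) for all $x\in\Omega$. Work on $\mathcal E$. For large $n$ we have $\alpha p_0-A\delta_0>1/2$, so (8) with $Q=\Omega$ gives $|\mu-r(t)|\le w$.

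Choose $\eta_0\in(0,1]$ so small that $\eta\le\eta_0$ implies

$$\omega\le(\varepsilon'-\varepsilon)b,\qquad 3\omega<2b\{(1-\varepsilon)p_0-(1-\varepsilon')\}.$$

If $\eta>\eta_0$, then $|\hat r(t)-r(t)|\le w+1/\eta_0$ by (5).

If $\eta\le\eta_0$, Lemma 2 gives $g_\eta\ge(1-\varepsilon')f$. Since $\varepsilon'<B(f,t)$, definition (6) forces $g_\eta(t)<2(1-\varepsilon')f(t)$. Therefore $2\alpha p_0f(t)-g_\eta(t)>3\omega$, and Lemma 2 gives $|\mu(t)-r(t)|\le w$. The inner clip in (5) is then within $w+1$ of $r(t)$, and $\hat r(t)$ lies between that value and $\mu$.

In both cases $|\hat r(t)-r(t)|\le w+1/\eta_0$, a bound independent of $n$.

(c) Let $B(f,t)<\varepsilon'<\varepsilon<1$. By (6), there is $g\in\mathcal F$ such that the continuous function $a=(1-\varepsilon')f/g$ satisfies $a\le1$ and $a(t)<1/2$. Choose a neighbourhood $U$ of $t$ in $\Omega$ on which $a\le a_0<1/2$, and a smooth $\varphi$ that vanishes on $\Omega\setminus U$ and has $\varphi(t)=1$. Put $r_K=r+K\varphi$.

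Let $\bar p(y|x)$ be the conditional density of $Y$ under $P$. Define $P_K$ to have design density $g$, conditional density $\bar p(y|x)$ for $x\notin U$, and conditional density

$$a(x)\bar p(y|x)+a(x)\bar p(2r_K(x)-y\,|\,x)+\frac{1-2a(x)}2\,\mathbf 1\{|y-r_K(x)|\le1\}$$

for $x\in U$. The last density is bounded, symmetric about $r_K(x)$, and at least $(1-2a_0)/2$ on $[r_K(x)\pm1]$. For fixed $K$, the tail condition in (ii) is inherited from $P$. Thus $P_K\in\mathcal P$, with regression function $r_K$, and its errors are symmetric if those of $P$ are.

The joint density of $P_K$ is at least $ga\bar p=(1-\varepsilon')f\bar p$. Hence $P_K=(1-\varepsilon')P+\varepsilon'G_K$ for some law $G_K$. A binomial $(n,\varepsilon')$ variable exceeds $\varepsilon n$ with probability tending to zero. So a sample from $P_K$ can be coupled to agree, with probability tending to one, with an $\varepsilon$-contaminated sample from $P$. Along these samples $T_n\to r(t)+K$ in probability, by consistency at $P_K$. Letting $K=K_n\to\infty$ slowly enough gives $\varepsilon$-contaminated samples along which $T_n\to\infty$ in probability. Thus $AB(T,P)\le\varepsilon$. □

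Theorem 2 needs two further lemmas. The first compares $u(Q)$ with the true local amount of contamination.

**Lemma 3** *On $\mathcal E$ there is a function $e\ge e_0$ such that, for every cube $Q$ of level $j$,*

$$\nu(Q)-A\delta_j-2\|e\|_\infty\le u(Q)\le\nu(Q)+A\delta_j+\langle e-e_0\rangle_Q . \tag{12}$$

*If $\varepsilon\le\varepsilon_n$, then $e\equiv e_0$. In all cases,*

$$\|e-e_0\|_\infty\le C\varepsilon^{\gamma/(\gamma+d)},\qquad \langle e-e_0\rangle_Q\le C\nu^*(t)\quad\text{for }t\in Q. \tag{13}$$

*Proof* Let $j(x)$ be the largest $j\le J_0$ such that $\nu_i(x)\le2^{-i\gamma}$ for all $i\le j$. It exists because $\nu_0\le1$. Put $e(x)=6A2^{-j(x)\gamma}$. By (10), the intervals of Step 1 at levels $i\le j(x)$ all contain $\alpha f(x)$. The interval at level $j(x)$ has length $e(x)$, so $|\hat f-\alpha f|\le e$. Together with (3) and (9), this gives (12).

If $j(x)<J_0$, put $i=j(x)+1$. Then $2^{-i\gamma}<\nu_i(x)\le\varepsilon2^{id}$. It follows that $\varepsilon>2^{-J_0(\gamma+d)}\ge\varepsilon_n$, and that

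$$e(x)\le C\min\{\varepsilon^{\gamma/(\gamma+d)},\ \nu_i(x)\}.$$

This proves all assertions except the last one in (13).

The cubes $S=Q_{j(x)+1}(x)$ obtained in this way are the maximal cubes of a level $i\le J_0$ with $\nu(S)>2^{-i\gamma}$, so they are disjoint. On each of them $e\le C\nu(S)$, and outside them $e=e_0$. If $Q$ lies in some $S$, then $\langle e-e_0\rangle_Q\le C\nu(S)\le C\nu^*(t)$. Otherwise each $S$ that meets $Q$ lies in $Q$, and

$$\int_Q(e-e_0)\le C\sum_{S\subset Q}\nu(S)|S|\le C\nu(Q)|Q| .\qquad\square$$

**Lemma 4** *Let $P\in\mathcal P(s,L,\kappa)$, $\varepsilon\le1/2$ and $t\in\Omega$. Write $\beta_j=(ML/\kappa)2^{-js}$, $u_j=u(Q_j(t))$ and $\nu_j=\nu_j(t)$. On $\mathcal E$, for every $j\le J$,*

$$\min\{|y-r(t)|,\kappa\}\le C(\beta_j+\delta_j+\nu_j+u_j)\quad\text{for all }y\in I_j(t), \tag{14}$$

*and*

$$r(t)\notin I_j(t)\quad\Longrightarrow\quad 2u_j+3A\delta_j<\nu_j+2\beta_j . \tag{15}$$

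*Proof* Let $Q=Q_j(t)$ and $\Psi_x(y)=\int_0^yp(z|x)\,dz$. The function $\Psi_x$ has Lipschitz constant $1/\kappa$, and $\operatorname{sign}(y)\Psi_x(y)\ge\kappa\min(|y|,\kappa)$. A nonzero polynomial vanishes only on a null set. So for $v\ne0$ the set $Z$ of Lemma 1 satisfies

$$P(Z)=\int_Qf(x)\Big\{\tfrac12-\operatorname{sign}(v(x))\,\Psi_x(\pi(x)-r(x))\Big\}dx. \tag{16}$$

Let $\pi_t$ be the polynomial approximating $r$ at $t$, so that $|\pi_t-r|\le L2^{-js}$ on $Q$. By (8), (16) and (9),

$$D_Q(\pi_t)\ge\tfrac\alpha2\langle f\rangle_Q-\beta_j-A\delta_j\ge\tfrac12N(Q)-\tfrac12\nu_j-\beta_j-\tfrac32A\delta_j. \tag{17}$$

If $r(t)\notin I_j(t)$, then $\pi_t\notin\mathcal R(Q)$, and so $D_Q(\pi_t)<\frac12N(Q)-u_j-3A\delta_j$. Comparison with (17) gives (15).

Now let $\pi\in\mathcal R(Q)$ and $v=\pi-\pi_t\ne0$. By (4) and (17),

$$D_Q(\pi)\ge\tfrac12N(Q)-u_j-\tfrac12\nu_j-\beta_j-3A\delta_j .$$

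For an upper bound, use this $v$ in the definition of depth and count all added points in $Q$. By (8), (16), the two properties of $\Psi_x$, and (9),

$$D_Q(\pi)\le\tfrac12N(Q)+\tfrac12\nu_j+\beta_j+\tfrac32A\delta_j-\alpha b\kappa\,\langle\min(|v|,\kappa)\rangle_Q .$$

Since $\alpha\ge1/2$, it follows that $\langle\min(|v|,\kappa)\rangle_Q\le C(\beta_j+\delta_j+\nu_j+u_j)$.

Put $z=\sup_Q|v|$. On $Q$ we have $\min(|v|,\kappa)\ge|v|\min(1,\kappa/z)$. Rescaling and equivalence of norms on $\Pi$ give $\langle|v|\rangle_Q\ge z/C$. Hence $\min(z,\kappa)\le C\langle\min(|v|,\kappa)\rangle_Q$. As $|\pi(t)-r(t)|\le z$, (14) holds for $y=\pi(t)$. It also holds for $y=\pi_t(t)=r(t)$. The set of $y$ satisfying (14) is closed and convex, so it contains $I_j(t)$. □

**Proof of Theorem 2** Work on $\mathcal E$, with $\varepsilon\le1/2$.

(i) *A pointwise inequality.* Fix $t$, and call a level $i$ *bad* if $r(t)\notin I_i(t)$. Only bad levels can increase the error in Step 3. Fix $j\le J$. The final error is at most the error after the last bad level $i>j$, or after level $j$ if there is no such level. At a bad level, (15) bounds $\delta_i+u_i$ by $C(\nu_i+\beta_i)$. Therefore (14) gives

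$$\min\{|\bar r(t)-r(t)|,\kappa\}\le C\Big(\beta_j+\delta_j+\nu_j+u_j+\max_{i>j,\ i\text{ bad}}\nu_i\Big), \tag{18}$$

where an empty maximum is zero.

(ii) *The bad levels.* Put $\Gamma=\varepsilon^{\gamma/(\gamma+d)}\mathbf 1\{\varepsilon>c_\gamma\varepsilon_n\}$. By Lemma 3, $\|e-e_0\|_\infty\le C\Gamma$. We claim that

$$\nu_i\le4\beta_i+C\Gamma\quad\text{for every bad }i. \tag{19}$$

Combining (15) with the lower bound in (12) gives

$$\nu_i<2\beta_i+4\|e\|_\infty . \tag{20}$$

By the definition of $J_0$, $e_0\le6A2^\gamma\rho_\gamma$, and $\rho_\gamma=\varepsilon_n^{\gamma/(\gamma+d)}$. If $\varepsilon>c_\gamma\varepsilon_n$, it follows that $\|e\|_\infty\le C\Gamma$, and (20) gives (19).

If $\varepsilon\le c_\gamma\varepsilon_n$, then $e\equiv e_0$. Suppose that a bad level has $\nu_i>4\beta_i$. Then (20) gives $\nu_i<8e_0$, and (15) gives $\nu_i>2A\delta_i$. Consequently

$$4A^2\lambda2^{id}<\nu_i^2\le8e_0\,\varepsilon2^{id}.$$

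This yields $\varepsilon>A^2\lambda/(2e_0)\ge c_\gamma\lambda/\rho_\gamma=c_\gamma\varepsilon_n$, a contradiction. So (19) holds in both cases.

(iii) *The sup-norm.* Let $j$ be the largest integer with $2^{-j}\ge\max\{\lambda^{1/(2s+d)},\varepsilon^{1/(s+d)}\}$. Then $\delta_j\le2^{-js}$, so $j\le J$, and $\nu_j\le2^{-js}$. By (12), $u_j\le C(2^{-js}+\Gamma)$. Put $W=\varepsilon^{s/(s+d)}+\Gamma$. By (19), the right side of (18) is at most $C(\rho_s+W)$. This is less than $\kappa$ for $\varepsilon\le\varepsilon_0$ and $n\ge n_0$. The minimum with $\kappa$ in (18) can therefore be dropped, and

$$\|\bar r-r\|_\infty\le C(\rho_s+W).$$

(iv) *Finite $q$.* Use (18) again, now with the largest $j$ such that $2^{-j}\ge\lambda^{1/(2s+d)}$. By (12) and (13), $|\bar r(t)-r(t)|\le C(\rho_s+\nu^*(t))$. With the sup-norm bound, this gives

$$|\bar r-r|\le C\{\rho_s+\min(\nu^*,W)\}.$$

For $y>0$, the set $\{\nu^*>y\}$ is a disjoint union of cubes with $\nu(Q)>y$, so its volume is at most $\varepsilon/y$. Hence

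$$\|\min(\nu^*,W)\|_q^q\le q\int_0^Wy^{q-1}\frac\varepsilon y\,dy=\frac q{q-1}\,\varepsilon W^{q-1}.$$

Since $\frac1q+(1-\frac1q)\frac s{s+d}=\theta(s)$, and likewise for $\gamma$, this proves (7) for $\bar r$.

(v) *Step 4 does not increase the error.* By (9), $|Q|\,|N(Q)-\langle f\rangle_Q|\le\varepsilon+A\delta_0$ for every cube. Thus $\eta\le\eta_1:=\varepsilon+A\delta_0+n^{-1/4}$, which is as small as we wish when $\varepsilon_0$ is small and $n_0$ is large.

On cubes with $\sqrt{\eta_1}\le|Q|<2^d\sqrt{\eta_1}$ we have $|\langle g_\eta-f\rangle_Q|\le2\sqrt{\eta_1}$. By (2),

$$\|g_\eta-f\|_\infty\le C\eta_1^{\min(\gamma,1)/(2d)}.$$

For small $\eta_1$, (2) also shows that $r$ varies by at most $1/2$ on each cube of level $j_\eta$. Condition (ii) forces $\kappa\le1$, and it gives (11) with $w=1$ and $p_0=(1+\kappa^2)/2$. For small $\eta_1$,

$$2\alpha p_0f(t)\ge f(t)+\kappa^2b-2\varepsilon M>g_\eta(t)+3\omega .$$

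By Lemma 2, $|\mu(t)-r(t)|\le1$ for all $t$.

Finally, $P(Y\le L+1)$ and $P(Y\ge-L-1)$ are at least $p_0$, and $\alpha p_0-A\delta_0>1/2$ for small $\eta_1$. So (8) gives $|\mu|\le L+1$, and $|\mu-r(t)|\le2L+1\le1/\eta$. Both intervals in (5) therefore contain $r(t)$, and $|\hat r-r|\le|\bar r-r|$ everywhere. □

**Proof of Theorem 3** The assertions involving powers of $\varepsilon$ are trivial for $\varepsilon=0$. Fix a smooth $\varphi:\mathbf R^d\to[0,1]$ that is supported in $(0,1)^d$ and equals one on $[1/3,2/3]^d$. For $0<h\le1$ put $\psi_{s,h}(x)=c_1h^s\varphi(x/h)$, where $c_1\le1/4$ is a small constant. By Taylor's theorem, $\psi_{s,h}\in\Sigma(s,Cc_1)\subset\Sigma(s,L)$. Also $\int\psi_{s,h}\le c_1h^{s+d}$. We use the fact that a law has the form $(1-\varepsilon)P+\varepsilon G$ exactly when it dominates $(1-\varepsilon)P$.

(a) Let $\psi=\psi_{s,h}$ with $h=\varepsilon^{1/(s+d)}$. The total variation distance between $P_{1,0}$ and $P_{1,\psi}$ is at most $\int\psi\le\varepsilon$. So the measure $(1-\varepsilon)\max(P_{1,0},P_{1,\psi})$ has mass at most one, and some law is a contamination of both. Under that law, the two events $\|T\|_q\le R_q$ and $\|T-\psi\|_q\le R_q$ each have probability at least $3/4$, so they intersect. Hence $2R_q\ge\|\psi\|_q\ge c_13^{-d}\varepsilon^{\theta(s)}$.

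For the second bound, clean data suffice, since we may take $G=P_{f,r}$. Let $h=\lambda^{1/(2s+d)}$, and take $N_1=[1/h]^d$ translates of $\psi_{s,h}$ with disjoint supports in $\Omega$. For either error law, a shift by $a$ has Kullback–Leibler divergence at most $a^2/2$. So each of the $N_1$ sample laws has divergence at most $c_1^2\log n/2$ from $P_{1,0}^{\otimes n}$. By Fano's inequality, every test among them has maximal error probability at least

$$1-\frac{c_1^2\log n/2+\log2}{\log N_1}.$$

This exceeds $1/4$ for small $c_1$ and large $n$. The translates are $c_1\rho_s$ apart in sup-norm, so $R_\infty\ge c_1\rho_s/2$.

(b) Let $h=\varepsilon^{1/(\sigma+d)}$, $\psi=\psi_{\sigma,h}$, $z=1+2\int\psi$ and $g=(1+2\psi)/z$. Since $\sigma\ge\gamma$, we have $g-1\in\Sigma(\gamma,Cc_1)$, so $g\in\mathcal F$ for small $c_1$. The Laplace density $p$ satisfies

$$p(y-\psi)\ge\exp(-\psi)\,p(y)\ge\frac{p(y)}{1+2\psi}.$$

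Therefore

$$P_{g,\psi}\ge z^{-1}P_{1,0}\ge(1-\varepsilon/2)P_{1,0}. \tag{21}$$

So the clean law $P_{g,\psi}$ is also a contamination of $P_{1,0}$, whose regression function $0$ belongs to $\Sigma(s,L)$.

Let $S=[h/3,2h/3]^d$ and $\Delta=\|\psi\|_{L_q(S)}=c_13^{-d/q}\varepsilon^{\theta(\sigma)}$. If $c\le c_13^{-d-1}$, either hypothesis of (b) implies that $\|T-\psi\|_{L_q(S)}\le\Delta/3$ with probability at least $3/4$ under $P_{g,\psi}$. On this event $\|T\|_q\ge2\Delta/3$. Thus $R_q(T;s,\varepsilon)\ge2\Delta/3\ge c\varepsilon^{\theta(\sigma)}$.

(c) Keep $\psi$ and $g$, and use the regression function $r_1=\psi/(1+2\sqrt{\log n})$. For $y\ge-2\sqrt{\log n}$, the normal density satisfies

$$p(y-r_1)/p(y)=\exp(r_1y-r_1^2/2)\ge\exp(-\psi).$$

So (21) holds on this set with $P_{g,r_1}$ on the left. Let $P'$ be the restriction of $P_{1,0}$ to the complement of this set. Its mass $\tau$ is at most $n^{-2}\le\varepsilon/2$. The law $(P_{g,r_1}+P')/(1+\tau)$ dominates $(1-\varepsilon)P_{1,0}$, and its $n$-fold product is within total variation distance $1/n$ of $P_{g,r_1}^{\otimes n}$. The last paragraph of (b) now applies with $r_1$ in place of $\psi$, with probability $3/4-1/n>1/4$, and with $c\le c_13^{-d-2}$. □

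**Proof of Corollary 1** (a) If $s_1\le\gamma$, take $\hat r$ and apply Theorem 2 in Huber's model. Suppose that $s_1>\gamma$ and that such a sequence $T_n$ exists. Put $\sigma=\max(\gamma,s_0)<s_1$, and define $\varepsilon$ by $\varepsilon^{\theta(\sigma)}=\rho_\sigma\log n$. Then $\varepsilon\to0$ and $\varepsilon\ge1/n$. Since $R_q(T_n;\sigma,0)=O(\rho_\sigma)$, Theorem 3(b) or (c) gives

$$R_q(T_n;s_1,\varepsilon)\ge c\rho_\sigma\sqrt{\log n}$$

for large $n$. But $\rho_{s_1}+\varepsilon^{\theta(s_1)}=o(\rho_\sigma)$, because $\theta(s_1)>\theta(\sigma)$. This is a contradiction.

(b) The first two terms come from Theorem 3(a). If $\varepsilon\ge C\varepsilon_n$, then $\varepsilon^{\gamma/(\gamma+d)}\ge C^{\gamma/(\gamma+d)}\rho_\gamma$. For large $C$, Theorem 3(b) with $\sigma=\gamma$ gives the third term. □

**Proof of Theorem 4** At every sample $|r_n^*(t)-\hat r(t)|\le w_n\le1$, so the breakdown values agree. On clean data, Theorem 2 gives $\hat r(t)-r(t)=O_P(\rho_s)$. Thus $S_n-\hat r(t)=o_P(w_n)$, and the clipping is inactive with probability tending to one.

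In the special case, $S_n-r(t)=O_P((2^m/n)^{1/2})=o_P(w_n)$. The condition $n2^{-m(2s+1)}=O(1)$ gives $w_n\ge c\,n^{-s/(2s+1)}\sqrt{\log n}$ for large $n$. Since $s/(2s+1)<1/2$, it follows that $\rho_s=o(w_n)$. □
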